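\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lv}{lv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}

\title{Drone Delivery Beyond Treewidth: Fast Delivery with Sparse Schedules and a PTAS for Energy}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Drone Delivery Beyond Treewidth}
\authorrunning{Claude}

\begin{document}
\maketitle

\begin{abstract}
In the Drone Delivery Problem, $k$ agents, each confined to its own subgraph of a network, relay one package from a source to a target. Minimizing the delivery time is inapproximable in general. The parameterized algorithms of Bartlmae et al.~[ISAAC 2025] need the intersection graph of the agents to have small treewidth, which already fails for squares tiling a grid. We show that the problem is W[1]-hard for this treewidth alone, and we give algorithms that do not depend on it.

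Call a schedule $\lambda$-sparse if, in every time window, at most $\lambda$ pickups are made by agents that need at least the length of the window to cross their area. On any graph, we compute a schedule within a factor $1+\eps$ of the best $\lambda$-sparse one in time $(\lambda/\eps)^{O(\lambda)}\cdot\poly(|I|)$, where $|I|$ is the input size. If starting positions are selectable and some optimal schedule is $\lambda$-sparse, we find an optimum in time $k^{O(\lambda)}\cdot\poly(|I|)$. For fat areas in graphs of bounded doubling dimension, every schedule is $O(\sigma\rho)$-sparse, where $\sigma$ is the maximum overlap of the areas and $\rho$ is the speed ratio. The linear dependence of the exponents on $\sigma$ is optimal under ETH.

The same principle gives a PTAS for minimizing energy consumption, with no assumption on the graph or the agents. It runs in time $(k/\eps)^{O(\log(1/\eps))}\cdot\poly(|I|)$ and improves the $2$-approximation of Erlebach et al.~[ISAAC 2022]. Under ETH, its exponent is optimal up to a factor $O(\log\log(1/\eps))$.
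\end{abstract}

\section{Introduction}

A drone is rarely allowed to fly everywhere. Licenses, terrain and the location of its depot tie it to a limited region, so a long delivery has to be split among several vehicles. Erlebach, Luo and Spieksma~\cite{erlebach22} model this by giving every agent a subgraph in which it may move and by allowing handovers at shared vertices. They ask for a schedule of minimum delivery time (DDT) or minimum energy consumption (DDC). If every agent came in unlimited copies, both would be shortest path problems. What makes them hard is that an agent may be wanted at two different places.

Bartlmae, Hene, K\"onen and R\"oglin~\cite{bhkr25} began the search for structure that makes DDT tractable. With selectable starting positions, they solve it on paths in time exponential only in the \emph{thickness} $\sigma$, the largest number of areas containing one vertex. On general graphs they parameterize by the treewidth $w$ and the maximum degree $\Delta$ of the agents' \emph{intersection graph}. However, a fleet serving a two-dimensional region has large treewidth even if its areas barely overlap. For instance, $k$ equal squares that tile a square grid and share their boundaries have $\sigma=4$ and $w=\Omega(\sqrt k)$.

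In this work we use a different source of tractability: \emph{an agent can be forgotten}. Once an agent has had enough time to cross its own area, a second use of it does no harm, since it could have kept the package instead. An algorithm therefore only has to remember agents that were used recently, each measured on its own time scale. We show how to handle all these scales at once. For time, this gives exact algorithms and efficient approximation schemes on natural classes of unbounded treewidth. For energy, it gives an approximation scheme for all instances.

\subparagraph*{Related Work.}
Without movement restrictions, one package can be delivered optimally in polynomial time, both for time~\cite{bartschi18,carvalho21} and for energy~\cite{bartschi17}. Huynh and Mitchell~\cite{huynh26} recently gave FPTASs for unrestricted drones in the plane. With restrictions, Erlebach et al.~\cite{erlebach22} show that DDT is NP-hard to approximate within $O(\min\{n^{1-\eps},k^{1-\eps}\})$ for fixed starting positions, and within any finite factor for selectable ones. They solve the case of equal speeds on trees and for isometric areas. For DDC they prove NP-hardness and give a $2$-approximation, which to our knowledge has not been improved. With selectable positions, DDT remains hard to approximate on grids with rectangular areas and two speeds~\cite{bhl25}, and on paths~\cite{bhkr25}.

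Our methods build on several earlier ideas. Allowing repeated agents and then merging their trips is due to Erlebach et al.~\cite{erlebach22}. Paths with limited memory appear in the ng-route relaxation of Baldacci et al.~\cite{baldacci11}. The closest algorithmic work is that of Fluschnik et al.~\cite{fluschnik24}, who use representative sets to find walks in which no color repeats within a fixed number of steps. In our setting every agent has its own window, and one window may contain arbitrarily many steps. Our notion of sparsity is modeled on low-density scenes in computational geometry~\cite{deberg02}.

\subparagraph*{Our Results.}
We write DDT-SP and DDT-FP for selectable and fixed starting positions, and $|I|$ for the encoding length of the instance. In Section~\ref{sec:tw} we answer the question about W-hardness raised in~\cite{bhkr25}. Their parameter $\Delta$ counts shared vertices. Unless FPT${}={}$W[1], it can be neither dropped nor replaced by the number of neighboring agents.

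\begin{restatable}{theorem}{thmtw}\label{thm:tw}
Deciding whether a DDT-SP instance has delivery time $0$ is \textup{W[1]}-hard parameterized by the treewidth $w$ of the intersection graph, and under ETH it cannot be done in time $f(w)\cdot|I|^{o(w)}$. This holds even if all speeds are equal and every agent meets at most four others.
\end{restatable}

Section~\ref{sec:sparse} contains our main result for delivery time. Let $\delta_a$ be the longest time agent $a$ needs between two vertices of its area. A schedule is \emph{$\lambda$-sparse} if, for every $T>0$, every time window of length $T$ contains at most $\lambda$ pickups by agents with $\delta_a\ge T$. This does not bound the total number of handovers, and it says nothing about agents that the schedule does not use.

\begin{restatable}{theorem}{thmsparse}\label{thm:sparse}
Let $\lambda\ge1$ be an integer and let $0<\eps\le 1/2$. The following holds on arbitrary graphs.
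\begin{enumerate}[(a)]
\item For DDT-SP and DDT-FP, one can compute in time $(\lambda/\eps)^{O(\lambda)}\cdot\poly(|I|)$ a schedule whose delivery time is at most $1+\eps$ times that of every $\lambda$-sparse schedule.
\item DDT-SP can be solved exactly in time $k^{O(\lambda)}\cdot\poly(|I|)$ if some optimal schedule is $\lambda$-sparse.
\end{enumerate}
\end{restatable}

In Section~\ref{sec:fat} we show that sparsity is automatic for fat areas in low dimension, for example squares or balls of arbitrary sizes in a grid. Let $\rho$ be the ratio of the largest to the smallest speed.

\begin{restatable}{theorem}{thmfat}\label{thm:fat}
Fix $D$ and $\alpha$, and consider instances whose graph has doubling dimension at most $D$ and whose areas are $\alpha$-fat. For $0<\eps\le1/2$, DDT-SP and DDT-FP can be approximated within $1+\eps$ in time $(\sigma\rho/\eps)^{O(\sigma\rho)}\cdot\poly(|I|)$. DDT-SP can be solved exactly in time $k^{O(\sigma\rho)}\cdot\poly(|I|)$.
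\end{restatable}

For bounded $\sigma$ and $\rho$, this is an FPTAS for both variants and a polynomial-time algorithm for DDT-SP. In contrast to paths, the thickness cannot be removed from the exponent.

\begin{restatable}{theorem}{thmgrid}\label{thm:grid}
Consider DDT-SP on rectangular unit grids with equal speeds. With $\frac1{10}$-fat areas, it is NP-hard, and under ETH it has no exact algorithm running in time $f(\sigma)\cdot|I|^{o(\sigma)}$ and no approximation scheme running in time $f(\sigma)\cdot(|I|/\eps)^{o(\sigma)}$. With arbitrary areas, it is NP-hard even for $\sigma\le6$.
\end{restatable}

In Section~\ref{sec:energy} we turn to energy, where no assumption on the instance is needed.

\begin{restatable}{theorem}{thmenergy}\label{thm:energy}
For $0<\eps\le1/2$, DDC on arbitrary graphs can be approximated within $1+\eps$ in time $(k/\eps)^{O(\log(1/\eps))}\cdot\poly(|I|)$.
\end{restatable}

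\begin{restatable}{theorem}{thmenergyhard}\label{thm:energyhard}
Under ETH, DDC has no approximation scheme with running time $f(\eps)\cdot|I|^{o(\log(1/\eps)/\log\log(1/\eps))}$. Unless \textup{FPT${}={}$W[1]}, it has none with running time $f(\eps)\cdot\poly(|I|)$. Both statements hold even for equal consumption rates.
\end{restatable}

All our algorithms are deterministic, and $f$ always denotes a computable function.

\section{Preliminaries}

\subparagraph*{Setting.}
An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices and nonnegative edge lengths, two vertices $s\ne t$, and a set $A$ of $k\ge2$ agents. Agent $a$ has a speed $v_a>0$ and a connected subgraph $G_a=(V_a,E_a)$, its \emph{area}. All numbers are rational. For $u,v\in V_a$, let $d_a(u,v)$ be their distance in $G_a$ divided by $v_a$. The \emph{crossing time} of $a$ is $\delta_a=\max_{u,v\in V_a}d_a(u,v)$. The earliest time $r_a(u)$ at which $a$ can be at $u$ depends on the variant:
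\begin{enumerate}
\item In \textbf{DDT-SP} we choose where each agent starts, so $r_a(u)=0$.
\item In \textbf{DDT-FP} agent $a$ starts at a given vertex $p_a\in V_a$, so $r_a(u)=d_a(p_a,u)$.
\end{enumerate}
A \emph{leg} is a triple $(a,u,v)$ with $u,v\in V_a$. A \emph{route} is a sequence of legs $(a_i,u_i,u_{i+1})$, $1\le i\le b$, with $u_1=s$ and $u_{b+1}=t$. A \emph{timed route} also has times $\tau_1,\dots,\tau_{b+1}$ with
\[
\tau_i\ge r_{a_i}(u_i)\quad\text{and}\quad \tau_{i+1}\ge\tau_i+d_{a_i}(u_i,u_{i+1})\qquad(1\le i\le b).
\]
Its \emph{delivery time} is $\tau_{b+1}$. A \emph{schedule} $S$ is a timed route whose agents are distinct, and $c(S)$ denotes its delivery time. Using each agent at most once loses nothing~\cite{erlebach22}: an agent that carries the package twice travels from its first pickup to its last drop-off anyway. We assume that a schedule exists. One can be found by a connectivity test.

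\subparagraph*{Useful Properties.}
A timed route is \emph{spaced} if $\tau_j-\tau_i\ge\delta_{a_i}$ whenever $i<j$ and $a_i=a_j$.

\begin{lemma}\label{lem:spaced}
A spaced timed route can be turned in polynomial time into a schedule with the same delivery time.
\end{lemma}
\begin{proof}
If $a_i=a_j=a$ with $i<j$, replace legs $i,\dots,j$ by the leg $(a,u_i,u_{j+1})$, starting at time $\tau_i$. It arrives by time $\tau_i+\delta_a\le\tau_j\le\tau_{j+1}$. The remaining pickups are unchanged, so we obtain a spaced timed route with fewer legs. Repeat.
\end{proof}

\begin{definition}
A schedule is \emph{$\lambda$-sparse} if for all $x\in\mathbb R$ and $T>0$ there are at most $\lambda$ indices $i\le b$ with $\tau_i\in[x,x+T)$ and $\delta_{a_i}\ge T$.
\end{definition}
Note that sparsity is preserved when the gaps between consecutive pickups grow.

\subparagraph*{Intersection Graph and Hypotheses.}
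The intersection graph has vertex set $A$ and one edge between two agents for each vertex they share. The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, \textsc{3-SAT} with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. See~\cite{cygan15} for background on parameterized complexity.

\section{Hardness for Treewidth}\label{sec:tw}

We reduce from \textsc{$q$-Clique}, which is W[1]-hard and under ETH cannot be solved in time $f(q)\cdot|U|^{o(q)}$ on graphs with vertex set $U$~\cite{chen06,cygan15}. The package traverses a $q\times q$ table row by row. Its position in the graph keeps a value constant along each row. The agents it uses up keep a value constant along each column.

\thmtw*
\begin{proof}
Let $(U,F)$ be a graph with $F\neq\emptyset$, and encode each $y\in U$ by $\beta=\lceil\log_2|U|\rceil$ bits $y[1],\dots,y[\beta]$. For a \emph{cell} $(i,j)\in[q]^2$, let $\Sigma_{ij}$ be the set of pairs $(x,y)\in U^2$ with $x=y$ if $i=j$, and with $xy\in F$ if $i\ne j$. We order the cells lexicographically.

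Each cell consists of $\beta$ \emph{reading stages} followed by $\beta$ \emph{writing stages}. A stage is a matching with one edge of length $0$ for each pair in $\Sigma_{ij}$, joining an \emph{entry} to an \emph{exit}. In the $p$-th reading stage, the edge of $(x,y)$ belongs to the \emph{bit agent} $z_{i-1,j,p}^{1-y[p]}$. In the $p$-th writing stage, it belongs to $z_{i,j,p}^{y[p]}$.

Consecutive stages are joined by a \emph{gate}, a set of edges of length $0$ from exits to entries that all belong to one new \emph{gate agent}. A gate inside a cell joins equal pairs. A gate between two cells of a row joins pairs with equal $x$. A gate between rows joins all pairs. Two more gates join $s$ to all entries of the first stage, and all exits of the last stage to $t$. Finally, we make each area connected by joining all its vertices to a private hub with edges of length $1$. All speeds are $1$.

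A schedule of time $0$ avoids the hubs. Without the hubs, each gate is an $s$--$t$ cut, so the single leg of its agent leads from the side of $s$ to the side of $t$. The ends of this leg are adjacent, because a gate is a disjoint union of complete bipartite graphs. Between two gates the package traverses one edge of the stage, using the owner of that edge. Hence time $0$ is achievable if and only if we can choose $(x_{ij},y_{ij})\in\Sigma_{ij}$ so that $x_{ij}$ depends only on $i$ and no bit agent is needed twice. The second condition says that $y_{ij}[p]\ne1-y_{i+1,j}[p]$ for all $i<q$, $j$ and $p$. That is, $y_{ij}$ depends only on $j$. By the definition of $\Sigma_{ij}$, such a choice exists exactly if there is a $q$-clique.

Every edge of the intersection graph joins a gate agent to a bit agent of a neighboring stage, so each agent has at most four neighbors. Let $X_i$ consist of the $2q+1$ gate agents directly before or after a run of $\beta$ reading or $\beta$ writing stages of row $i$, and let $X_0=X_{q+1}=\emptyset$. For each triple $(i,j,p)$ with $0\le i\le q$, in lexicographic order, form a bag. It contains $X_i\cup X_{i+1}$, the agents $z^0_{i,j,p}$ and $z^1_{i,j,p}$, and the at most four gate agents next to their stages. An agent of some $X_i$ lies in a contiguous range of bags, and every other gate agent lies in two consecutive bags. This is a path decomposition, so $w\le4q+7$.
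\end{proof}

\section{Sparse Schedules on General Graphs}\label{sec:sparse}

We begin with an overview. By Lemma~\ref{lem:spaced} it suffices to find a fast spaced route. We divide time into dyadic blocks and build the route bottom-up by merging neighboring blocks. At each merge we remember only those agents that are close to the boundary, relative to their crossing time. Agents more than $h$ scales below the block size are ignored, and a short wait at the boundary makes their repetition harmless. Sparsity leaves $O(\lambda h)$ agents to remember, and representative sets reduce the number of relevant memories to $(\lambda2^h)^{O(\lambda)}$. With $2^h\approx k$ no waiting is necessary, and with $2^h\approx\log(k/\eps)/\eps$ the waiting is negligible.

To treat both parts of Theorem~\ref{thm:sparse} together, we work with a directed multigraph $H$ that has a source and a set of targets. Each arc $e$ has an integer duration $d(e)\ge1$ and is labeled by one of $k$ agents, and each agent has a number $\delta_a\ge0$. A \emph{timed walk} is a walk $e_1,\dots,e_b$ from the source to a target, together with times $\tau_1=0$ and $\tau_{i+1}\ge\tau_i+d(e_i)$. It \emph{ends} at time $\tau_{b+1}$. Spaced and sparse timed walks are defined as for routes and schedules. A \emph{reference walk} is a $\lambda$-sparse timed walk with distinct agents and $\tau_{i+1}=\tau_i+d(e_i)$ for all $i$.

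\begin{lemma}\label{lem:core}
Let $\lambda,L,h\ge1$ be integers and let $\kappa=\min\{k,L\}+1$. There is an algorithm that runs in time $(\lambda\kappa2^h)^{O(\lambda)}\cdot\poly(|H|,L)$ and returns a spaced timed walk or nothing. If some reference walk ends at time $c\le2^{L-1}$, then it returns a walk that ends by time $c+L\cdot2^{L-h}$. If moreover $2^h\ge k$, then this walk ends by time $c$.
\end{lemma}

\subsection{Layouts}

Put $\Lambda=8\lambda$. The \emph{level} $\lv(a)$ of an agent is the least integer $j\ge0$ with $2^j\ge4\delta_a$, or $L$ if that integer exceeds $L$. Let $A_j$ be the set of agents of level $j$. The level of an arc is the level of its agent.

A \emph{layout} of level $m\le L$ is a row of $2^m$ cells, each of which is empty or holds one arc. Its \emph{blocks} are the layout itself and, recursively, the blocks of its two halves. For a layout $P$ of level $m$, we define its \emph{memories}
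\begin{align*}
M^-(P)&=\{a:\lv(a)\ge m-h\text{ and $a$ occurs in the first $2^{\lv(a)}$ cells of }P\},\\
M^+(P)&=\{a:\lv(a)\ge m-h\text{ and $a$ occurs in the last $2^{\lv(a)}$ cells of }P\}.
\end{align*}
In particular, an agent of level at least $m$ that occurs anywhere in $P$ lies in both memories. If $P$ is nonempty, let $g^-(P)$ be the size of the largest empty block before its first arc, or $0$ if there is none. Define $g^+(P)$ in the same way for the blocks after its last arc.

Every layout of level $0$ is \emph{valid}. A concatenation $PQ$ of two layouts of level $m$ is valid if $P$ and $Q$ are valid and the following conditions hold.
\begin{description}
\item[(V1)] $PQ$ has at most $k$ arcs, and at most $\Lambda$ of them have level at least $m+1$.
\item[(V2)] If $P$ and $Q$ are nonempty and $e$ is the last arc of $P$, then $e$ ends where the first arc of $Q$ starts, and $g^+(P),g^-(Q)\le d(e)$.
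\item[(V3)] $M^+(P)\cap M^-(Q)=\emptyset$.
\end{description}
In the situation of (V2), the merge incurs a \emph{wait} of $\max\{0,2^{m-h}-d(e)\}$ after $e$. The \emph{cost} of a layout is the sum of the durations of its arcs and the waits of all its merges. A layout is \emph{complete} if it is valid, has level $L$, and its arcs form a walk from the source to a target.

\begin{lemma}\label{lem:sound}
A complete layout $W$ yields a spaced timed walk that ends at time $\cost(W)$.
\end{lemma}
\begin{proof}
Traverse the arcs in order, including the waits. Consider two consecutive arcs $e,e'$ and the merge $PQ$ that has $e$ in $P$ and $e'$ in $Q$. The empty cells at the end of $P$ form blocks of distinct sizes, each at most $d(e)$, so there are fewer than $2d(e)$ such cells. The same holds at the start of $Q$. Thus $e$ and $e'$ are at most $4d(e)$ cells apart. By summing, any two arcs that are $x$ cells apart start at least $x/4$ time units apart.

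Now consider two occurrences of an agent $a$ of level $j$. They lie in the two halves $P,Q$ of some block, where the halves have level $m<L$. By (V3), $a$ is missing from $M^+(P)$ or from $M^-(Q)$. This forces $j<m$, and so $2^j\ge4\delta_a$. If $j<m-h$, then the last arc of $P$ and its wait already take at least $2^{m-h}>\delta_a$ time units. Otherwise, one of the two occurrences is not among the $2^j$ cells of its half that are closest to the boundary. The occurrences are then more than $2^j$ cells apart, and hence at least $\delta_a$ time units apart.
\end{proof}

The next proof uses a random shift of the dyadic blocks, as in~\cite{arora98}. The shift occurs only in the analysis.

\begin{lemma}\label{lem:complete}
If a reference walk ends at time $c\le2^{L-1}$, then some complete layout has cost at most $c+L\cdot2^{L-h}$. If $2^h\ge k$, then some complete layout has cost $c$.
\end{lemma}
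\begin{proof}
Number the cells from $0$. Choose an integer $0\le z<2^{L-1}$ and put $e_i$ into cell $z+\tau_i$. Condition (V2) holds because $d(e_i)-1$ empty cells separate $e_i$ from $e_{i+1}$. Condition (V3) and the bound of $k$ arcs hold because the agents are distinct. An agent of level at least $m\ge1$ has $\delta_a>2^m/8$, and a block of level $m$ spans eight time windows of length $2^m/8$. So sparsity gives the rest of (V1).

There are $2^{L-m-1}$ merges whose halves have level $m$, and each incurs a wait of at most $2^{m-h}$. Summing over $m<L$ proves the first claim.

For the second claim, choose $z$ uniformly at random. For $i<b$, let $m_i$ be the least integer with $2^{m_i}>2^hd(e_i)$. A positive wait after $e_i$ requires that $m_i\le L-1$ and that $e_i$ and $e_{i+1}$ lie in different blocks of level $m_i$. This has probability at most $d(e_i)/2^{m_i}<2^{-h}\le1/k$. Since $b\le k$, some $z$ avoids all waits.
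\end{proof}

\subsection{Keeping Few Layouts}

The \emph{type} of a nonempty valid layout $P$ consists of its level $m$, its number of arcs, its first and last arc, the numbers $g^\pm(P)$, and the numbers $|M^\pm(P)\cap A_j|$ for all $j$. These last numbers are restricted as follows.
\begin{itemize}
\item For $j<m-h$ they are $0$.
\item For $m-h\le j<m$ they are at most $\Lambda$, since a block of level $j$ has at most $\Lambda$ arcs of level $j$.
\item For $j\ge m$ they equal the number of arcs of level $j$ in $P$, because (V3) prevents such an agent from occurring twice in $P$. For either sign, their sum is at most $\Lambda$.
\end{itemize}
At most $\kappa$ of the sets $A_j$ are nonempty. The number of types is therefore at most
\begin{equation}\label{eq:types}
(\Lambda+1)^{2h}\,(\kappa+1)^\Lambda\cdot\poly(|H|,L).
\end{equation}

A \emph{context} is a pair $Y=(Y^-,Y^+)$ of sets of agents with $|Y^\pm\cap A_j|\le3\Lambda$ for all $j$. A layout $P$ \emph{fits} $Y$ if $M^-(P)\cap Y^-=M^+(P)\cap Y^+=\emptyset$.

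\begin{lemma}\label{lem:replace}
Let $P$ be a nonempty block of a complete layout $W$. Then $P$ fits a context $Y$ with the following property. If $P'$ is valid, has the type of $P$ and fits $Y$, then replacing $P$ by $P'$ gives a complete layout of cost $\cost(W)-\cost(P)+\cost(P')$.
\end{lemma}
\begin{proof}
Let $m$ be the level of $P$. Only merges in which one half contains $P$ have to be checked. At these merges, (V1), (V2) and the wait depend on $P$ only through its type. The same is true for the first and last arc of $W$. It remains to preserve (V3).

Consider a merge $QB$ whose right half $B$ has level $i$ and contains $P$. Let $o$ be the number of cells of $B$ before $P$. It is a multiple of $2^m$. An agent $a$ of level $j\ge i-h$ has an occurrence that lies both in $P$ and in the first $2^j$ cells of $B$ if and only if
\begin{equation}\label{eq:offset}
a\in M^-(P)\quad\text{and}\quad o<2^j .
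\end{equation}
Necessity follows from $j\ge m-h$. For sufficiency, if $j\ge m$, then $o<2^j$ puts all of $P$ into the first $2^j$ cells of $B$. If $j<m$, then it forces $o=0$. The same equivalence holds with $P'$ in place of $P$.

Let $Y^-$ be the union, over all such merges, of the sets $\{a\in M^+(Q):o<2^{\lv(a)}\}$. All agents in $M^+(Q)$ have level at least $i-h$, so \eqref{eq:offset} applies to them. As $W$ satisfies (V3), we get $M^-(P)\cap Y^-=\emptyset$. Conversely, if $M^-(P')\cap Y^-=\emptyset$, then no occurrence in $P'$ violates (V3) at these merges. The occurrences outside $P$ are unchanged.

An agent of $Y^-\cap A_j$ occurs in the $2^{j+1}$ cells of $W$ that precede $P$. These cells meet at most three blocks of level $j$, so $|Y^-\cap A_j|\le3\Lambda$. The set $Y^+$ is obtained symmetrically from the merges that have $P$ in their left half.
\end{proof}

The next lemma is a form of the representative sets technique of Lov\'asz~\cite{lovasz77} and Fomin et al.~\cite{fomin16}. As in Alon~\cite{alon85}, we treat the parts of the ground set separately. This matters because a context may contain $3\Lambda$ agents of every level.

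\begin{lemma}\label{lem:rep}
Let $\mathcal P$ be a family of valid layouts of one type, and let $K=2^{8\Lambda h}(4\Lambda)^{2\Lambda}$. In time $\poly(|\mathcal P|,K,|H|,L)$ one can select at most $K$ of them with the following property. Whenever some $P\in\mathcal P$ fits a context, so does a selected layout of cost at most $\cost(P)$.
\end{lemma}
\begin{proof}
Identify the agents with the integers $1,\dots,k$. Fix a sign and a level $j$, and write $M^\pm(P)\cap A_j=\{x_1,\dots,x_p\}$. The number $p$ is determined by the type. For a context $Y$, consider
\[
\prod_{i=1}^p\ \prod_{y\in Y^\pm\cap A_j}(x_i-y).
\]
This is a symmetric polynomial of degree at most $3\Lambda$ in each $x_i$. It is therefore a linear combination, with coefficients independent of the $x_i$, of the $\binom{p+3\Lambda}{p}$ monomial symmetric polynomials whose exponents are at most $3\Lambda$. Collect the values of these polynomials in a vector, and let $\varphi(P)$ be the tensor product of these vectors over both signs and all levels. Multiplying the displayed products gives, for each context $Y$, a linear functional $\psi_Y$ such that $P\in\mathcal P$ fits $Y$ if and only if $\psi_Y(\varphi(P))\ne0$.

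There are at most $2h$ factors with $m-h\le j<m$, each of dimension at most $2^{4\Lambda}$. A factor with $j\ge m$ has dimension at most $(4\Lambda)^p$, and these values of $p$ sum to at most $2\Lambda$. All other factors have dimension $1$. So $\varphi(P)$ has dimension at most $K$.

Scan $\mathcal P$ in order of nondecreasing cost, and select $P$ if $\varphi(P)$ is not in the span of the vectors selected before. At most $K$ layouts are selected. Each $\varphi(P)$ is a linear combination of the vectors of selected layouts of no larger cost. If $\psi_Y(\varphi(P))\neq0$, then $\psi_Y$ is nonzero on one of them.

Each symmetric polynomial above has at most $\Lambda!\le K$ terms, and the entries of $\varphi(P)$ have $O(\Lambda^2h\log(k+1))$ bits. Gaussian elimination therefore achieves the stated running time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We store a layout as a list of at most $k$ arcs with their cell numbers. Let $\mathcal T_0$ contain all layouts of level $0$. To obtain $\mathcal T_{m+1}$, form all valid layouts $PQ$ with $P,Q\in\mathcal T_m$. Keep the empty one, and apply Lemma~\ref{lem:rep} to those of each type. Finally, return the walk of a cheapest complete layout in $\mathcal T_L$, if there is one. By \eqref{eq:types} and Lemma~\ref{lem:rep}, the running time is as claimed.

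Let $W$ be any complete layout. We show by induction on $m$ that some complete layout of cost at most $\cost(W)$ has all its blocks of level $m$ in $\mathcal T_m$. For $m=0$ we take $W$. Given such a layout for $m$, each of its blocks of level $m+1$ is among the layouts $PQ$ formed by the algorithm. We treat the nonempty ones one at a time. Lemma~\ref{lem:replace}, applied to the current complete layout, gives a context for the block. Lemma~\ref{lem:rep} then gives a replacement from $\mathcal T_{m+1}$ that keeps the layout complete and does not increase its cost. This proves the statement for $m+1$.

For $m=L$, it follows that $\mathcal T_L$ contains a complete layout of minimum cost. Lemmas~\ref{lem:sound} and~\ref{lem:complete} finish the proof.
\end{proof}

\subsection{From Walks to Schedules}

\thmsparse*
\begin{proof}
We rescale time so that all values $d_a(u,v)$ are integers. Their encoding length stays polynomial. Any schedule has an integer delivery time once all avoidable waiting is removed.

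\emph{Part (b).} Every schedule is $k$-sparse, so we may assume $\lambda\le k$. Let $H$ have node set $V$, source $s$ and target $t$. For each leg $(a,u,v)$, add an arc from $u$ to $v$ with agent $a$ and duration $(k+1)d_a(u,v)+1$. Multiply all $\delta_a$ by $k+1$.

An optimal schedule for DDT-SP never waits. A $\lambda$-sparse optimal schedule therefore gives a reference walk, since the added units only enlarge the gaps. This walk ends by time $(k+1)\opt+k$. Apply Lemma~\ref{lem:core} with $h=\lceil\log_2k\rceil$ and the least $L$ for which $2^{L-1}$ is at least $k$ times the longest duration. This takes time $k^{O(\lambda)}\cdot\poly(|I|)$. Dividing all times by $k+1$ gives a spaced timed route with delivery time less than $\opt+1$. After applying Lemma~\ref{lem:spaced} and removing all waiting, we have an optimal schedule.

\emph{Part (a).} Fix a $\lambda$-sparse schedule $S$, and suppose first that we know a number $C>0$ with $c(S)\le C$. We show how to reach delivery time $c(S)+\eps C/2$. Put
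\[
\mu=\frac{\eps C}{4(k+2)},\qquad N=\lceil C/\mu\rceil+k+1,\qquad L=\lceil\log_2N\rceil+1,\qquad h=\lceil\log_2(32L/\eps)\rceil .
\]
The graph $H$ has a source and the nodes $(u,\theta)$ with $u\in V$ and $\theta\in[N]$. Its targets are the nodes $(t,\theta)$. For each $\theta$, an arc of duration $\theta$ leads from the source to $(s,\theta)$. These arcs belong to one dummy agent with crossing time $0$. For each leg $(a,u,v)$ and all $\theta<\theta'$ with $\mu\theta\ge r_a(u)$ and $\mu(\theta'-\theta)\ge d_a(u,v)$, there is an arc from $(u,\theta)$ to $(v,\theta')$ with agent $a$ and duration $\theta'-\theta$. Divide all $\delta_a$ by $\mu$.

For the times $\tau_i$ of $S$, put $\theta_i=\lceil\tau_i/\mu\rceil+i$. Then $\theta_i\in[N]$ and $\theta_{i+1}-\theta_i\ge\max\{1,(\tau_{i+1}-\tau_i)/\mu\}$. So the nodes $(u_i,\theta_i)$ define a reference walk, which ends at time $\theta_{b+1}\le c(S)/\mu+k+2$. Apply Lemma~\ref{lem:core}.

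In any timed walk, an arc leaving $(u,\theta)$ starts no earlier than time $\theta$. Multiplying the times of the returned walk by $\mu$ and dropping its first arc therefore gives a spaced timed route. Since $2^L\le4N\le8C/\mu$, its delivery time is at most
\[
c(S)+\mu(k+2)+\mu L2^{L-h}\le c(S)+\eps C/2 .
\]
Lemma~\ref{lem:spaced} turns it into a schedule.

To choose $C$, compute any schedule $S_0$ without avoidable waiting, and try $C=\frac12,1,2,4,\dots$ until $C\ge c(S_0)$. Remove avoidable waiting from all results, and return the best among them and $S_0$. If $c(S)\ge c(S_0)$, we are done. If $\frac12\le c(S)<c(S_0)$, then some guess satisfies $c(S)\le C\le2c(S)$ and gives delivery time at most $(1+\eps)c(S)$. If $c(S)<\frac12$, then the first guess gives an integer delivery time less than $1$, which is $0$.

We have $N=O(k/\eps)$, $\kappa\le L+1=O(\log(k/\eps))$ and $2^h=O(L/\eps)$. So the running time is $(\lambda/\eps)^{O(\lambda)}(\log_2k)^{O(\lambda)}\cdot\poly(|I|)$. The inequality $x^y\le y^ye^x$ with $x=\log_2k$ bounds the middle factor by $(2\lambda)^{O(\lambda)}k^2$.
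\end{proof}

Waiting makes any schedule sparse, so we also obtain a guarantee for all instances. It is strongest when some optimal schedule uses its agents for a substantial share of their crossing times, on average.

\begin{corollary}
For $0<\eps\le1/2$ and any instance of DDT-SP or DDT-FP, one can compute in time $(1/\eps)^{O(1/\eps)}\cdot\poly(|I|)$ a schedule whose delivery time is at most $(1+\eps)\bigl(c(S)+\eps\sum_{a\text{ used by }S}\delta_a\bigr)$ for every schedule $S$.
\end{corollary}
\begin{proof}
In $S$, wait an additional $\eps\delta_a$ after the leg of each agent $a$. Pickups by agents with $\delta_a\ge T$ are then at least $\eps T$ apart, so the new schedule is $\lceil1/\eps\rceil$-sparse. Apply Theorem~\ref{thm:sparse}(a).
\end{proof}

\section{Drone Delivery with Fat Areas}\label{sec:fat}

Let $B(x,r)$ be the set of vertices at distance at most $r$ from $x$ in $G$. The graph has \emph{doubling dimension} at most $D$ if every ball $B(x,2r)$ can be covered by $2^D$ balls of radius $r$. For $0<\alpha\le1$, an area $G_a$ is \emph{$\alpha$-fat} if for all $x\in V_a$ and $0<r\le\diam(G_a)$ there is a vertex $y\in B(x,r)$ with $B(y,\alpha r)\subseteq V_a$. Here the diameter is measured inside $G_a$.

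For example, in a graph with unit lengths, the subgraph induced by any ball is $\frac12$-fat: move $\lfloor r/2\rfloor$ steps from $x$ towards the center, stopping if it is reached. In a rectangular grid, rectangles of bounded aspect ratio are $\Omega(1)$-fat. Fat areas need not be convex or isometric, and their sizes may differ arbitrarily.

\thmfat*
\begin{proof}
By Theorem~\ref{thm:sparse}, it suffices to show that every schedule is $\lambda$-sparse for $\lambda=\sigma\lceil\rho\rceil\lceil(4/\alpha)^D\rceil$. Consider a window of length $T$, and put $r=T\min_av_a$. Split the window into $\lceil\rho\rceil$ equal parts. During one part the package moves a distance of at most $r$, so all pickups in that part take place in some ball $B(x,r)$.

Applying the doubling property $\lceil\log_2(2/\alpha)\rceil$ times, we cover $B(x,2r)$ by at most $(4/\alpha)^D$ balls of radius $\alpha r$. Let $Z$ be the set of their centers. An agent $a$ with $\delta_a\ge T$ has $\diam(G_a)\ge r$. If it picks up the package in $B(x,r)$, then by fatness $V_a$ contains a ball $B(y,\alpha r)$ with $y\in B(x,2r)$. This ball contains a vertex of $Z$. Hence each part involves at most $\sigma|Z|$ such agents.
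\end{proof}

The matching lower bound shows that memory is really needed on many scales at once.

\thmgrid*

The reduction is from \textsc{3-SAT}. The package moves along the bottom row of the grid, and each variable is represented by a chain of agents that passes its value along this row. We place $q$ chains on each of $J$ scales. Larger agents touch the row less often, and their areas widen only as they rise above it. The thickness therefore stays $O(q)$, while $qJ$ variables fit into an instance whose size is exponential only in $J$. The construction and its analysis are given in Appendix~\ref{app:grid}.

\section{Minimizing Energy on General Graphs}\label{sec:energy}

In DDC~\cite{erlebach22}, each agent $a$ has a starting vertex $p_a\in V_a$ and a consumption rate. It consumes energy whenever it moves, with or without the package, and it need not return. In this section, $d_a(u,v)$ denotes the distance in $G_a$ multiplied by the rate of $a$. The \emph{energy} of a leg $(a,u,v)$ is $d_a(p_a,u)+d_a(u,v)$. Times play no role, so a schedule is a route with distinct agents. We minimize its total energy.

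An agent can now be forgotten after a period determined by the leg it has just performed, whatever the size of its area.

\begin{lemma}\label{lem:merge}
Consider a route whose legs have energies $c_1,\dots,c_b$. Suppose that we are given charges $c_i'\ge c_i$ such that $c'_i+\dots+c'_{j-1}\ge2c_i$ whenever $i<j$ and $a_i=a_j$. Then a schedule of energy at most $\sum_ic_i'$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start with $i=1$, and let $j$ be the last leg of agent $a=a_i$. If $j>i$, replace legs $i,\dots,j$ by $(a,u_i,u_{j+1})$. Going through $p_a$ shows that the energy of this leg is at most
\[
2d_a(p_a,u_i)+d_a(p_a,u_j)+d_a(u_j,u_{j+1})\le2c_i+c_j\le c'_i+\dots+c'_j .
\]
Continue with $i=j+1$. The resulting legs have distinct agents.
\end{proof}

Charging every leg twice recovers the factor $2$ of~\cite{erlebach22}. To do better, we decide for each leg whether to pay twice or to remember its agent for a while. The next lemma shows that very little memory is needed. Its proof is a counting argument in the style of the John--Nirenberg inequality.

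\begin{lemma}\label{lem:depth}
Let $c_1,\dots,c_b>0$. Say that $i$ \emph{shadows} $j$ if $i<j$ and $c_{i+1}+\dots+c_j<c_i$. Let $Z_h$ be the set of indices that are shadowed by at least $h$ others. Then $\sum_{j\in Z_{2g}}c_j\le2^{-g}\sum_{j=1}^bc_j$ for every integer $g\ge0$.
\end{lemma}
\begin{proof}
Let $j\in Z_{h+2}$ be shadowed by $i_1<\dots<i_{h+2}$. An index that shadows $j$ also shadows all indices between itself and $j$. Hence $i_{h+1}$ and $i_{h+2}$ lie in $Z_h$, and so $j$ is shadowed by two members of $Z_h$. The indices shadowed by $i$ have total value less than $c_i$. Therefore
\[
2\sum_{j\in Z_{h+2}}c_j\ \le\ \sum_{i\in Z_h}\ \sum_{j\text{ shadowed by }i}c_j\ \le\ \sum_{i\in Z_h}c_i .
\]
The claim follows by induction, as $Z_0=[b]$.
\end{proof}

\thmenergy*
\begin{proof}
A shortest path computation gives the least energy $C$ of a route in which agents may repeat. Lemma~\ref{lem:merge} with $c_i'=2c_i$ shows that $C\le\opt\le2C$, and it solves the instance if $C=0$. Otherwise put
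\[
\mu=\frac{\eps C}{4k},\qquad N=\lfloor3C/\mu\rfloor=\lfloor12k/\eps\rfloor,\qquad h=2\lceil\log_2(2/\eps)\rceil .
\]
A leg of energy $c$ has the \emph{rounded energy} $\hat c=\lfloor c/\mu\rfloor+1$.

A \emph{state} consists of a vertex $u$, a counter $\theta\in\{0,\dots,N\}$, and a set $M$ of at most $h$ pairs $(a,x)\in A\times[2N]$. Such a pair blocks agent $a$ until the counter reaches $x$. From this state we may take any leg $(a,u,v)$ whose agent does not occur in $M$, in one of two ways:
\begin{itemize}
\item \emph{Pay twice:} increase the counter by $2\hat c$.
\item \emph{Remember:} add $(a,\theta+2\hat c)$ to $M$ and increase the counter by $\hat c$.
\end{itemize}
We then move to $v$ and delete every pair whose value $x$ is at most the new counter. The transition is allowed if the result is a state. By graph search from $(s,0,\emptyset)$, we find a reachable state at $t$ with the least counter $\theta^*$. There are at most $n(N+1)(2kN+1)^h$ states, which gives the running time.

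On the route found, charge each leg $\mu$ times the increase of the counter. If a leg starts at counter $\theta$, then in both cases its agent is not used again before the counter reaches $\theta+2\hat c$. Since $\mu\hat c\ge c$, Lemma~\ref{lem:merge} yields a schedule of energy at most $\mu\theta^*$.

It remains to bound $\theta^*$. Let $\hat c_1,\dots,\hat c_b$ be the rounded energies of an optimal schedule. Since $b\le k$, their sum is at most $\opt/\mu+k\le(1+\eps/4)\opt/\mu$. Define $Z_h$ for this sequence as in Lemma~\ref{lem:depth}. Pay twice for the legs in $Z_h$, and remember all others. No leg is blocked, because the agents are distinct.

If the pair of an earlier leg $i$ survives leg $j$, then $\hat c_i+\dots+\hat c_j<2\hat c_i$, so $i$ shadows $j$. After a leg $j\notin Z_h$, there are thus at most $h-1$ old pairs and one new pair. A leg in $Z_h$ adds no pair. So $|M|\le h$ holds throughout. By Lemma~\ref{lem:depth}, the final counter is at most
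\[
(1+\eps/2)(1+\eps/4)\opt/\mu\le(1+\eps)\opt/\mu\le3C/\mu .
\]
All these transitions are therefore allowed, and $\mu\theta^*\le(1+\eps)\opt$.
\end{proof}

The logarithmic exponent is close to the best possible.

\thmenergyhard*

The reduction forces a sequence of legs with geometrically decreasing energies, all of which shadow a final part that checks their agents. It is given in Appendix~\ref{app:energy}.

\section{Concluding Remarks and Future Work}

We have shown that fast delivery can be approximated arbitrarily well whenever a near-optimal schedule is sparse, regardless of the treewidth of the intersection graph. With selectable positions, a sparse optimum can even be matched exactly. This covers fat areas of bounded thickness and speed ratio in graphs of bounded doubling dimension. For energy, we obtained a PTAS on all graphs, with an exponent that is nearly tight under ETH.

Three questions remain. Our lower bounds for time use equal speeds, so they leave the correct dependence on $\rho$ in Theorem~\ref{thm:fat} open. For DDT-FP with constant $\lambda$ we only give an approximation scheme, and we do not settle the exact complexity. Finally, Theorems~\ref{thm:energy} and~\ref{thm:energyhard} differ by a factor $\log\log(1/\eps)$ in the exponent, which comes from the lower bound for subgraph isomorphism that we use.

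\appendix
\section{Construction and Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\begin{proof}
Take a formula with $\nu$ variables in which every clause has at most three literals, on distinct variables. Let $q\ge1$ be an integer, and put $J=\lceil\nu/q\rceil$ and $W=4q$. After adding unused variables, we name the variables by the pairs $(j,i)$ with $0\le j<J$ and $0\le i<q$. Following an idea of Lokshtanov et al.~\cite{lms18}, we repeat the list of clauses $qJ+1$ times. Call the resulting sequence $C_1,\dots,C_M$.

\subparagraph*{The row.}
Let $n_0=W(M+2)2^J$, $s=(0,0)$ and $t=(n_0,0)$. Row edge $x$ joins $(x,0)$ to $(x+1,0)$. For $0\le z<(M+2)2^J$, \emph{station} $z$ consists of the edges $Wz,\dots,Wz+W-1$. For $0\le c\le M+1$, \emph{period} $c$ consists of the stations $c2^J,\dots,(c+1)2^J-1$.

The \emph{links} of variable $(j,i)$ are the edges $Wz+4i$ for which $z$ is an odd multiple of $2^j$. Every period contains a link of every variable. If $(j,i)$ occurs in $C_c$, then the edge directly after its link in station $c2^J+2^j$ is the \emph{test edge} of that literal.

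Each agent has up to three \emph{tracks}, which are subpaths of the row.
\begin{itemize}
\item Any two consecutive links of a variable get a \emph{wire agent}. Its left track is the first link and its right track is the second. The test edge of a positive literal is added to the right track that contains the adjacent link. The test edge of a negative literal is added to the left track that contains it. Both tracks exist, because periods $0$ and $M+1$ have no clause.
\item A clause $C_c$ with $p$ literals gets $p-1$ \emph{helper agents}. Each has the $p$ test edges of $C_c$ as its tracks.
\item The first and the last link of each variable, and every row edge that is neither a link nor a test edge, get a \emph{filler agent}. This edge is its only track and its whole area.
\end{itemize}

\subparagraph*{The areas.}
A wire agent of variable $(j,i)$ has height $\eta=W2^{j+2}$, and a helper agent has height $\eta=W2^J$. The area of such an agent is the subgraph induced by the union of the cones
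\[
\{(x',y):|x'-x|\le y\le\eta\},
\]
taken over the vertices $(x,0)$ of its tracks. Let $G$ be the smallest rectangular grid that contains all areas, and let all speeds be $1$. The instance can be built in time $2^{O(J)}\poly(\nu,q)$.

The tracks of an agent span a distance of at most $\eta$. So the top row of its area is a path of length at most $3\eta$, and every vertex of the area reaches it by going straight up. The area is thus connected and has diameter at most $5\eta$.

To check fatness, let $(x',y)$ lie in the cone of $(x,0)$, let $r\le5\eta$, and put $m=\lfloor r/10\rfloor\le\eta/2$. Let $y''=\min\{y+m,\eta-m\}$, and obtain $x''$ by moving $x'$ towards $x$ by $\min\{2m,|x'-x|\}$. Then $|x''-x|\le\max\{0,y-2m\}\le y''-m$ and $y''+m\le\eta$. Hence the ball of radius $m$ around $(x'',y'')$ lies in the cone, and its center is within distance $3m\le r$ of $(x',y)$. So these areas are $\frac1{10}$-fat. Single edges are $\frac1{10}$-fat as well.

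To bound the thickness, fix a vertex $(x',y)$, and let $j_0\ge0$ be the least integer with $W2^{j_0+2}\ge y$. A wire agent containing this vertex belongs to a variable $(j,i)$ with $j\ge j_0$. It therefore has a track within distance $4W2^{j_0}$ of $(x',0)$, in a station whose number is a multiple of $2^{j_0}$. There are at most $10$ such stations, and each contains tracks of at most $2q$ wire agents. The vertex also lies in the areas of helpers from at most four periods, and of at most two fillers. Thus $\sigma\le20q+10$.

\subparagraph*{Correctness.}
A delivery time of $n_0$ requires the package to move straight along the row. Distinct tracks of one agent are at distance at least $2$, so the row edges in its area are exactly those of its tracks, and one leg stays within one track. Hence time $n_0$ is achievable if and only if we can choose one track per agent so that the chosen tracks cover the row.

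Given a satisfying assignment, the wire agents of true variables choose their right tracks and those of false variables choose their left tracks. Together with the fillers, they cover all links and at least one test edge of each clause. The helpers cover the other test edges, and the fillers cover the rest.

Conversely, consider a cover. If a wire agent chooses its left track, then so does its successor, since otherwise their common link is not covered. Each variable therefore has at most one link at which the two wire agents choose different sides. One of the $qJ+1$ repetitions of the clause list has no such link in its periods. For each variable, the wire agents with a track in these periods all choose the same side. Set the variable to true if this is the right side. In every clause of the repetition, some test edge is not covered by a helper. It is covered by a wire agent, so its literal is true.

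\subparagraph*{Consequences.}
Suppose that an exact algorithm runs in time $f(\sigma)|I|^{g(\sigma)}$ with $g(\sigma)=o(\sigma)$. We may assume that $f$ and $g$ are nondecreasing and that $g\ge1$. For fixed $q$, we then decide satisfiability in time $2^{O(\nu\,g(20q+10)/q)}\poly(\nu)$, where the constant in the exponent does not depend on $q$. For large $q$ this contradicts ETH. The optimum is an integer and at least $n_0$, so an approximation scheme with $\eps=1/(2n_0)$ decides the same question. As $n_0\le|I|$, the bound for approximation schemes follows.

For $q=\nu$ we have $J=1$, so the reduction is polynomial and proves NP-hardness. In this case we may also use thin areas instead of cones. Give each wire and helper agent a private row of the grid, above the bottom row. Its area consists of its tracks, a vertical path from the first vertex of each track to its private row, and a path in that row joining these vertical paths. The correctness argument is unchanged. A vertex of the bottom row lies in the areas of at most two wire agents, two helpers and two fillers. Any other vertex lies on at most four vertical paths and one horizontal path. So $\sigma\le6$.
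\end{proof}

\section{Construction and Proof of Theorem~\ref{thm:energyhard}}\label{app:energy}

\begin{proof}
In \textsc{Partitioned Subgraph Isomorphism} we are given a pattern graph on $[q]$ with $m$ edges, and a host graph whose vertex set $U$ is partitioned into $U_1,\dots,U_q$. The task is to choose vertices $x_i\in U_i$ such that $x_ix_j$ is a host edge for every pattern edge $ij$. The problem is W[1]-hard for the parameter $m$, as it contains \textsc{Multicolored Clique}~\cite{cygan15}. Marx~\cite{marx10} showed that under ETH it cannot be solved in time $f(m)\cdot|U|^{o(m/\log m)}$. We may assume that the pattern has no isolated vertex, and that there is a host edge between $U_i$ and $U_j$ for every pattern edge $ij$.

The DDC instance consists of a head, which selects host edges, and a tail, which checks that they are consistent. All consumption rates are $1$.

\subparagraph*{The head.}
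Create vertices $h_0=s,h_1,\dots,h_m$. Let $ij$ be the $e$-th pattern edge. For each host edge between $U_i$ and $U_j$, create a vertex and join it to $h_{e-1}$ and $h_e$ by edges of length $0$. \emph{Group} $2e-1$ has an agent $a_{e,x}$ for each $x\in U_i$. It owns the star with center $h_{e-1}$ whose leaves are those new vertices that represent host edges at $x$. Group $2e$ has an agent $a_{e,y}$ for each $y\in U_j$, which owns the corresponding star with center $h_e$.

\subparagraph*{The tail.}
The tail begins with an edge of length $0$ at $h_m$, owned by a new agent that starts at $h_m$. It continues with one \emph{segment} for each $x\in U$, arranged in series and ending at $t$. The two ends of segment $x$ are joined in two ways. The first is a \emph{bypass} edge of length $1$, owned by a new agent that starts at the beginning of the segment. The second is a path of length $0$ on which each agent $a_{e,x}$ owns two consecutive edges. Agent $a_{e,x}$ starts at the vertex between these two edges. If it belongs to group $l$, it also owns a \emph{long edge} of length
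\[
R_l=2^{2m-l}(q+1)
\]
from its starting vertex to the center of its star. Note that $R_l=\sum_{l'>l}R_{l'}+q+1$. We claim that energy at most $E^*=\sum_lR_l+q$ is achievable if and only if the given instance has a solution.

\subparagraph*{Correctness.}
Given a solution, cross the head using $a_{e,x_i}$ and $a_{e,x_j}$ for the $e$-th pattern edge $ij$. This costs $\sum_lR_l$. In the tail, take the bypasses of the segments $x_1,\dots,x_q$, and cross all other segments at no cost.

Conversely, consider a schedule of energy at most $E^*$. A leg of group $l$ that starts in the head costs at least $R_l$. As long as the package stays in the head, it reaches a star of group $l$ only after agents of all groups $1,\dots,l-1$ have carried it. Suppose that it first leaves the head along a long edge of group $l$. The owner then traverses this edge twice, so the total energy is at least $\sum_{l'<l}R_{l'}+2R_l=E^*+1$, a contradiction.

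The package therefore leaves the head along the first edge of the tail, after every group has been used. The remaining budget is at most $q$, which is less than every $R_l$. So exactly one agent of each group has been used, and no later leg traverses a long edge. The two agents $a_{e,x}$ and $a_{e,y}$ used for the $e$-th pattern edge share a leaf, so $xy$ is a host edge.

The package must now cross every segment. If some agent $a_{e,x}$ was used in the head, then segment $x$ can only be crossed by its bypass. Each class $U_i$ contains at least one such vertex $x$, and only $q$ bypasses can be paid for. Hence each class contains exactly one such vertex, and these $q$ vertices form a solution.

\subparagraph*{Consequences.}
All energies are integers, so a $(1+\eps)$-approximation with $\eps=1/(E^*+1)$ decides the instance. We have $E^*+1=4^m(q+1)$ and $q\le2m$, and so $\log(1/\eps)=\Theta(m)$. The construction has polynomial size, and both lower bounds follow.
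\end{proof}

\end{document}
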